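\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\PP}{\mathcal P}
\newcommand{\Zr}{\mathcal Z}
\newcommand{\Nr}{\mathcal N}
\newcommand{\Ar}{\mathcal A}
\newcommand{\MM}{\mathcal M}
\newcommand{\cc}{\mathsf c}
\newcommand{\gr}{\mathsf g}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Costly Income Adjustment without Homogeneity:\\ Two Smooth Free Surfaces under a Borrowing Constraint}
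\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An investor in a Black--Scholes market with a nonzero risk premium works until a fixed date, must keep her wealth nonnegative, and can convert wealth irreversibly into human capital. Ha and Jeon solved this problem for constant relative risk aversion and linear earnings, where scaling removes one state variable. We solve it without scaling. Running and terminal utility are smooth, with relative risk aversion between two positive constants and a growth bound on the higher derivatives of the running utility. Earnings are a smooth increasing concave function of human capital that is either eventually affine or has vanishing slope at infinity. The dual problem then has two coupled free surfaces in three variables and no diffusion in human capital. We prove that both surfaces are infinitely differentiable in time and human capital jointly, that the value function is a $C^2$ solution of the dynamic programming equation at positive wealth, and that reflection between the surfaces gives the unique optimal strategy. Human capital is bought above a strictly positive wealth threshold, which is finite exactly when the present value of the marginal earnings exceeds the price. We find the exact rate at which the purchase surface escapes to infinity, and in dual variables it does not depend on preferences. The condition that replaces scaling is a law of Hele-Shaw type, in which human capital is the evolution variable.
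\end{abstract}

\section{Introduction}\label{sec:intro}

A worker who cannot borrow against her earnings has to pay for education and training out of savings. These savings also smooth her consumption and give her access to the stock market, so investment in human capital cannot be separated from consumption and portfolio choice. \citet{HJ} recently solved a finite-horizon model of this decision. Their investor has constant relative risk aversion and buys income at a constant price per unit of flow. They show that her behavior is governed by two smooth curves, one on which wealth is zero and one on which income is bought.

Both assumptions serve to make the problem homogeneous, and both are restrictive. A constant price excludes decreasing returns, which are the basis of human capital theory since \citet{BP}. Together with constant relative risk aversion it makes a high earner a rescaled copy of a low earner. In this paper we drop both assumptions. Earnings are a concave function of human capital, so that the price of further income may rise with income, and relative risk aversion may vary between two positive constants. The precise smoothness and growth conditions are in Assumption~\ref{ass}. They cover the model of \citet{HJ}, concave power earnings, and sums of power utilities.

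Without homogeneity the free boundary problem is of a different kind. The two curves become surfaces over the plane of time and human capital, and the equation contains no derivative in human capital. In standard irreversible investment problems one can treat each level of capital as a separate stopping problem. This fails here. The value of a marginal unit depends on when wealth will be exhausted, and the wealth needed to finance a plan depends on all later purchases. Under homogeneity the marginal value of income is recovered from the marginal value of wealth by Euler's identity, and the hodograph construction of \citet{HJ} rests on this fact.

Our main result is that both free surfaces are nevertheless infinitely differentiable, also in the direction without diffusion. The value function is twice continuously differentiable in time, wealth and human capital at positive wealth. Up to the purchase threshold it is a smooth function of time, human capital and the square root of wealth. The threshold is strictly positive, and it is finite if and only if a marginal unit has positive net present value. Near the last purchase date of a given unit we obtain the exact growth rate of the purchase surface. In the homogeneous case this shows that the upper bound of \citet{HJ} is sharp, including its leading constant.

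The coupling between levels has a simple description. The Euler derivative of \citet{HJ} turns out to be minus the derivative of optimal wealth with respect to human capital, at fixed marginal utility. In this form it makes sense in general. It solves a linear parabolic equation and vanishes on the zero-wealth boundary, and as human capital varies that boundary moves with a speed proportional to the slope of this function. This is the law of a Hele-Shaw flow with the heat operator in place of the Laplacian. The homogeneous solution is a traveling wave of the flow.

The proof has three steps. We first construct the dual function by a splitting scheme in which diffusion, the borrowing constraint and purchases act in turn. The three operations preserve a set of inequalities between second derivatives. One of them bounds risk tolerance from below wherever purchases occur, and this keeps the two surfaces apart. Second, near each surface and at a fixed level of human capital we obtain an obstacle problem, and we prove smoothness in time with constants that depend polynomially on the data. No monotonicity in time is used. Third, we differentiate repeatedly in human capital by means of the law of motion. This law is nonlocal, so the estimates must be global and must include the two places where a surface leaves every bounded set. The escape rates are just fast enough to keep all derivatives in the uniqueness class of the heat equation.

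The solution also shows how initial wealth affects a career. Consider two investors who differ only in initial wealth and face the same returns. If the richer one exhausts her wealth before her first purchase, their paths merge. Otherwise she consumes strictly more until retirement, and from her first purchase on she has strictly higher earnings, however often her wealth later returns to zero.

\paragraph{Related literature.}
The closest work is \citet{HJ}. From it we take the model, the three dual quantities, the pathwise argument that excludes unprofitable purchases, and the verification with two shadow prices, including the moment bound through total book wealth. \citet{KJ} treat a constant price on an infinite horizon. The dual description of a borrowing constraint by a monotone multiplier is due to \citet{HP} and \citet{EJ}, and \citet{FS} extend it to a stochastic risk premium. In these three papers income is exogenous. Irreversible investment without a financing constraint is studied by \citet{RS} and \citet{DFF}. \citet{BD} obtain two moving boundaries in a game between a controller and a stopper with one state variable. \citet{CQ} prove $C^{2,\alpha}$ regularity and, away from corners, Lipschitz free boundaries for concave singular control problems that are uniformly elliptic. \citet{HJO} prove smoothness of parts of the free curves in a degenerate problem whose marginal value solves a closed double obstacle problem. These results do not apply to the coupled surfaces considered here.

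Several of our tools are known. A strictly monotone source yields a Lipschitz free boundary in \citet{DS} and \citet{CQ}. The passage from Lipschitz to smooth in one space dimension follows \citet{Sch}, and our barrier for contact sets is of the type used by \citet{BF}. The link between Hele-Shaw flow and a family of obstacle problems is classical \citep{ElJ}. For linear parabolic estimates we refer to \citet[Chapters IV--VII]{Lie}.

\paragraph{Organization.}
The results are stated in Section~\ref{sec:model}. In Section~\ref{sec:construction} we build the dual function and prove the regularity of the surfaces. Section~\ref{sec:verification} identifies the optimal strategy and completes the proofs, and Section~\ref{sec:conclusion} lists what remains open.

\section{Model and main results}\label{sec:model}

\subsection{Market, human capital and controls}
The filtration is the augmented filtration of a Brownian motion $B$. There is a bond with interest rate $r>0$ and a stock with volatility $\sigma>0$ and market price of risk $\theta$. Until the retirement date $T$, human capital $k>0$ yields earnings at the rate $f(k)$. A unit of human capital costs $p>0$ and cannot be sold.

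A strategy from the state $(t,x,k)$, with $t<T$ and $x\ge0$, is a triple $(c,\pi,K)$. Consumption $c\ge0$ and the stock holding $\pi$ are progressively measurable with $\int_t^T(c_s+\pi_s^2)\dd s<\infty$. Human capital $K$ is adapted, right-continuous and nondecreasing, with $K_{t-}=k$. The strategy is admissible if the solution of
\begin{equation}\label{eq:wealth}
 \mathrm dX_s=\bigl(rX_s+\sigma\theta\pi_s-c_s+f(K_s)\bigr)\dd s+\sigma\pi_s\dd B_s-p\dd K_s,\qquad X_{t-}=x,
\end{equation}
is nonnegative on $[t,T]$.

\subsection{Preferences and earnings}
For a discount rate $\beta>0$, a utility $u$ and a retirement payoff $R$, let
\[
 V(t,x,k)=\sup\E\Bigl[\int_t^T\ee^{-\beta(s-t)}u(c_s)\dd s+\ee^{-\beta(T-t)}R(X_T)\Bigr].
\]
The supremum is over admissible strategies. The values $u(0)$ and $R(0)$ are limits, and an expectation with nonintegrable negative part is $-\infty$.

\begin{assumption}\label{ass}
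We have $\theta\ne0$, and $u,R,f\in C^\infty((0,\infty))$ have positive first derivatives. Moreover:
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
\item The functions $-xu''(x)/u'(x)$ and $-xR''(x)/R'(x)$ take values in $[\gamma_1,\gamma_2]\subset(0,\infty)$, and $x^ju^{(j+1)}(x)/u'(x)$ is bounded for each $j\ge2$.
\item $f$ is positive and concave. Either $f'(\infty)=0$, or $f$ is affine for large $k$.
\end{enumerate}
\end{assumption}

The model of \citet{HJ} has $f(k)=k$ and $\gamma_1=\gamma_2$.

\subsection{Main results}\label{sec:results}
Let $\tau=T-t$, and let $\zeta$ denote minus the logarithm of the marginal utility of wealth. Put
\[
 \cc(\zeta)=(u')^{-1}(\ee^{-\zeta}),\qquad \gr(\zeta)=(R')^{-1}(\ee^{-\zeta}),\qquad \varphi(\tau)=\frac{1-\ee^{-r\tau}}r,
\]
\[
 a=\frac{\theta^2}2,\qquad b=r-\beta-a,\qquad \PP=\partial_\tau-a\partial_{\zeta\zeta}-b\partial_\zeta+r .
\]
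Define $\tau_p(k)$ by $f'(k)\varphi(\tau_p)=p$, with $\tau_p=\infty$ if there is no solution, and let
\[
 \mathcal D=\{(\tau,k):\ k>0,\ \tau_p(k)<\tau\le T\}.
\]
With $\widetilde u(y)=\sup_{c>0}\{u(c)-yc\}$, the dynamic programming equation is
\begin{equation}\label{eq:HJB}
 \max\Bigl\{V_t-\beta V-a\frac{V_x^2}{V_{xx}}+(rx+f(k))V_x+\widetilde u(V_x),\ V_k-pV_x\Bigr\}=0 .
\end{equation}
The \emph{purchase region} at $(\tau,k)$ is the set of $x>0$ at which $V_k=pV_x$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,itemsep=2pt]
\item $V$ is finite. On $[0,T)\times(0,\infty)^2$ it is of class $C^2$, satisfies $V_x>0>V_{xx}$, and solves \eqref{eq:HJB}.
\item On $\mathcal D$ the purchase region is $[\bar x(\tau,k),\infty)$ for a strictly positive function $\bar x\in C^\infty(\mathcal D)$. Outside $\mathcal D$ it is empty, and we put $\bar x=\infty$.
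\item The functions
\[
 \ell(\tau,k)=-\log V_x(t,0+,k),\qquad h(\tau,k)=-\log V_x\bigl(t,\bar x(\tau,k),k\bigr)
\]
are finite and infinitely differentiable on $(0,T]\times(0,\infty)$ and on $\mathcal D$, respectively. They satisfy $\ell<h$, $\ell_k>0$, $h_k>0$ and $\cc(\ell)<f(k)$. On $\{t<T,\ 0\le x\le\bar x\}$, $V$ is a $C^\infty$ function of $(t,\sqrt x,k)$.
\item Fix $k$ with $\tau_p=\tau_p(k)<T$. As $\tau\downarrow\tau_p$, we have $\bar x(\tau,k)\to\infty$ and
\begin{equation}\label{eq:rate}
 h(\tau,k)\sim|\theta|\sqrt{2\tau_p\log\frac1{\tau-\tau_p}} .
\end{equation}
\end{enumerate}
\end{theorem}

Set $h=\infty$ outside $\mathcal D$. The dual function is $F(\tau,\zeta,k)=\sup_{x\ge0}\{\ee^\zeta V(t,x,k)-x\}$, and we put
\begin{equation}\label{eq:XQW}
 \X=F_\zeta-F,\qquad Q=F_k,\qquad W=-\X_k=Q-Q_\zeta .
\end{equation}
Thus $\X$ is the wealth at which marginal utility equals $\ee^{-\zeta}$, and $Q=V_k/V_x$ at that wealth. The no-action region is $\Nr=\{\tau>0,\ \ell<\zeta<h\}$. The next theorem gives the law of motion.

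\begin{theorem}\label{thm:flow}
Under Assumption~\ref{ass}, $W$ is smooth up to the boundary of $\Nr$, vanishes at $\tau=0$, and satisfies
\begin{equation}\label{eq:flow}
\begin{aligned}
 &\PP W=f'(k),&& W_\zeta>0&&\text{in }\Nr,\\
 &W=0,&& aW_\zeta=\bigl(f(k)-\cc(\ell)\bigr)\ell_k&&\text{on }\zeta=\ell,\\
 &W=p,&& aW_\zeta=f'(k)-rp&&\text{on }\zeta=h .
\end{aligned}
\end{equation}
\end{theorem}

If $f(k)=k$ and $\gamma_1=\gamma_2=\gamma$, then $\ell=\gamma\log(kL(\tau))$ and $h=\gamma\log(kH(\tau))$, where $L$ and $H$ are the curves of \citet{HJ}. The speed $\ell_k=\gamma/k$ is then known in advance, and \eqref{eq:flow} reduces to their free boundary conditions. Formula \eqref{eq:rate} shows that the bound on $\log H$ in their main theorem is asymptotically an equality.

To state the strategy, let $\kappa(\tau,\zeta)=\sup\{k:h(\tau,k)\le\zeta\}$, with $\sup\emptyset=0$. Given $(t,x,k)$, let $\zeta_t=-\log V_x(t,x,k)$ and consider
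\begin{equation}\label{eq:reflection}
\begin{gathered}
 \zeta_s=\zeta_t+(b+\theta^2)(s-t)+\theta(B_s-B_t)+\Gamma_s\ \ge\ \ell(T-s,K^*_s),\\
 K^*_s=k\vee\sup_{t\le s'\le s}\kappa(T-s',\zeta_{s'}).
\end{gathered}
\end{equation}
Here $\Gamma$ is continuous and nondecreasing, starts at zero, and grows only when $\zeta_s=\ell(T-s,K^*_s)$. We set $\ell(0,\cdot)=-\infty$.

\begin{theorem}\label{thm:optimal}
Under Assumption~\ref{ass}, the system \eqref{eq:reflection} has a unique solution. The unique optimal strategy consists of $K^*$ and
\begin{equation}\label{eq:controls}
 c^*_s=\cc(\zeta_s),\qquad \pi^*_s=\frac\theta\sigma\X_\zeta(T-s,\zeta_s,K^*_s).
\end{equation}
Its wealth is $X^*_s=\X(T-s,\zeta_s,K^*_s)$.
\end{theorem}

\begin{proposition}\label{prop:properties}
Let Assumption~\ref{ass} hold, and regard $c^*$ and $\pi^*$ as functions of $(t,x,k)$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=2pt]
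\item \emph{Consumption.} For $0<x<\bar x$ we have $c^*_k/c^*_x=W$. This ratio increases strictly with wealth from $0$ to $\min\{p,f'(k)\varphi(\tau)\}$.
\item \emph{Portfolio.} As $x\downarrow0$, $\pi^*=\frac{2\sgn\theta}{\sigma}\sqrt{(f(k)-\cc(\ell))x}+O(x)$. If $f(k)=k$, then
\[
 \frac{x+kW}{\gamma_2}\le\frac\sigma\theta\pi^*\le\frac{x+kW}{\gamma_1}.
\]
\item \emph{Persistence.} Let two investors start from $(t,x^1,k)$ and $(t,x^2,k)$ with $x^1<x^2$ and act optimally under the same $B$. If the second reaches zero wealth before her first purchase, their paths coincide from then on. Otherwise $c^1_s<c^2_s$ for all $s\in[t,T]$, and $K^1_s<K^2_s$ whenever $K^2_s>k$.
\end{enumerate}
\end{proposition}

\section{Construction of the free surfaces}\label{sec:construction}

We construct a function $F$ directly. It is identified with the dual of $V$ only in Section~\ref{sec:verification}. We work on $0\le\tau\le\bar T:=T+1$, and the letter $C$ denotes constants that may change from line to line. A function of $(\tau,\zeta)$ is called \emph{strong} if it belongs to $W^{1,2}_{\mathfrak q,\mathrm{loc}}$ for all $\mathfrak q<\infty$. Such a function has a continuous derivative in $\zeta$.

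\subsection{Reduction and notation}

\begin{lemma}\label{lem:reduction}
It suffices to prove the results of Section~\ref{sec:results} when $f$ is affine near $0$ and near $\infty$.
\end{lemma}

\begin{proof}
Let $0<k_1<k_2$, with $k_2$ so large that either $f$ is affine on $[k_2,\infty)$ or $f'(k_2)\varphi(T)<p$. Multiply $f''$ by a smooth cutoff with compact support in $(0,\infty)$ that equals one on $[k_1,k_2]$, and integrate twice. This gives an increasing concave function $\hat f\ge f$ that equals $f$ on $[k_1,k_2]$ and is affine near both ends. In the first case $\hat f=f$ on $[k_1,\infty)$.

In the second case start from $k\in[k_1,k_2]$ and replace $K$ by $K\wedge k_2$, keeping $c$ and $\pi$. For either earnings function, concavity and \eqref{eq:wealth} show that wealth at time $s$ rises by at least
\[
 \int_{[t,s]}\ee^{r(s-s')}\bigl[p-f'(k_2)\varphi(s-s')\bigr]\dd(K_{s'}-k_2)^+ .
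\]
This is nonnegative, and it is positive at $s=T$ on $\{K_T>k_2\}$. In both cases the two problems therefore have the same value for $k\in[k_1,k_2]$ and, once this value is finite, the same optimal strategies. All objects in Section~\ref{sec:results} are defined through $V$, and $[k_1,k_2]$ can be taken arbitrarily large.
\end{proof}

From now on $f$ is of this form. Then $f'$ lies between two positive constants, and $k^2f''$ and $m=f-kf'\ge0$ are bounded. Put
\[
 k_0=\sup\frac m{f'},\qquad \tau_*=\frac p{2f'(0+)},\qquad \omega(\zeta)=1+\ee^{-\zeta/\gamma_1},\qquad S_\tau w(\zeta)=\ee^{-r\tau}\E\,w(\zeta+b\tau+\theta B_\tau).
\]
Note that $\tau_p\ge2\tau_*$. Assumption~\ref{ass}(a) gives
\begin{equation}\label{eq:cg}
 \frac\cc{\gamma_2}\le\cc'\le\frac\cc{\gamma_1},\qquad \frac\gr{\gamma_2}\le\gr'\le\frac\gr{\gamma_1},\qquad |\cc^{(j)}|\le C_j\cc .
\end{equation}
Hence $\cc$, $\gr$ and their reciprocals grow at most exponentially, and $1/\cc\le C\omega$. For bounded $\tau$, the ratios $S_\tau\cc/\cc$ and $S_\tau\gr/\gr$ lie between positive constants.

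\subsection{A splitting scheme and its invariants}
Let $\Phi(\zeta,k)=\ee^\zeta u(\cc(\zeta))-\cc(\zeta)+f(k)$, so that $\Phi_\zeta-\Phi=\cc-f$ and $\Phi_k=f'$. For a small step $\delta>0$ define
\[
 \mathsf HF=S_\delta F+\delta\Phi,\qquad
 \mathsf ZF=\inf_{\zeta'\ge\zeta}\ee^{\zeta-\zeta'}F(\zeta',k),\qquad
 \mathsf AF=\sup_{k'\ge k}\{F(\zeta,k')-p(k'-k)\}.
\]
Start from $F^0=\ee^\zeta R(\gr)-\gr$. Put $F^{n+1}=\mathsf Z\mathsf HF^n$ for even $n$ and $F^{n+1}=\mathsf A\mathsf HF^n$ for odd $n$. To any function $F$ we attach $\X$, $Q$ and $W$ by \eqref{eq:XQW}, together with $\Sigma=\X+pk+1$ and
\[
 G_\alpha=2\alpha(\X+kW)-\alpha^2\X_\zeta-k^2Q_k-\gamma_2(\X+kQ),\qquad\alpha\in\R .
\]

\begin{lemma}\label{lem:scheme}
Let $\delta$ be small and $n\delta\le\bar T+1$. Then $F^n$ has a locally Lipschitz gradient and is $C^2$ outside a closed set that meets each line $k=\mathrm{const}$ at most once, and $\mathsf HF^n$ is $C^2$. Both functions satisfy
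\begin{gather}
 \X_\zeta\ge0,\qquad \X\ge-2\delta f,\qquad 0\le Q_\zeta\le Q\le p+2\delta f',\label{eq:signs}\\
 \gamma_1\X_\zeta\le\X+(k+k_0)W,\qquad \gamma_1Q_\zeta\le-(k+k_0)Q_k,\label{eq:cone}\\
 G_\alpha\le C\omega\quad\text{for all }\alpha\in\R,\label{eq:G}\\
 C^{-1}(1+k+\gr)\le\Sigma\le C(1+k+\gr+\cc),\qquad |F|\le C(1+k)\ee^{C|\zeta|}.\label{eq:growth}
\end{gather}
The passage from $\mathsf HF^n$ to $F^{n+1}$ changes $F$ and $\X$ by at most $C\delta\Sigma$. The constant $C$ does not depend on $\delta$, $n$ or $k$.
\end{lemma}

\begin{proof}
We use induction, at first with constants that depend on $n$. We include the claim that $\X^n(-\infty,k)\le0$ for even $n$. For $F^0$ we have $\X=\gr$, $Q=W=0$ and $G_\alpha\le\gr^2/\gr'-\gamma_2\gr\le0$.

\emph{The operator $\mathsf H$.} By the stated bounds, with $\alpha=0$ in \eqref{eq:G}, the derivatives of $F^n$ up to order two grow at most exponentially in $\zeta$, locally uniformly in $k$. For each $k$ they are continuous at $(\zeta,k)$ for all but one $\zeta$. By dominated convergence $\mathsf HF^n$ is $C^2$, and the derivatives commute with $S_\delta$. The step replaces $\X$ by $S_\delta\X+\delta(\cc-f)$ and $Q$ by $S_\delta Q+\delta f'$. Afterwards $\X_\zeta>0$, $Q>0$ and $0\le Q_\zeta\le Q$. The inequalities \eqref{eq:cone} persist because $\gamma_1\cc'\le\cc-f+(k+k_0)f'$ and $f''\le0$. The contribution of $\Phi$ to $G_\alpha$ is $\delta$ times
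\[
 2\alpha(\cc-m)-\alpha^2\cc'-k^2f''-\gamma_2(\cc-m)\le\gamma_2\frac{(\cc-m)^2}{\cc}-\gamma_2(\cc-m)+C\le\gamma_2\frac{m^2}\cc+C\le C\omega .
\]
Since $S_\delta\omega\le\ee^{C\delta}\omega$, a bound $G_\alpha\le C_n\omega$ becomes $G_\alpha\le(\ee^{C\delta}C_n+C\delta)\omega$.

In the next two steps $F=\mathsf HF^n$, and a tilde refers to $F^{n+1}$.

\emph{The operator $\mathsf Z$.} The function $\X(\cdot,k)$ increases strictly from a negative limit to $+\infty$. Its zero $l(k)$ is $C^1$, and $l'=W/\X_\zeta\ge\gamma_1/(k+k_0)$ by \eqref{eq:cone}. As $(\ee^{-\zeta}F)_\zeta=\ee^{-\zeta}\X$, the infimum is attained at $\zeta\vee l(k)$. Nothing changes where $\X\ge0$. For $\zeta<l(k)$,
\[
 \widetilde\X=\widetilde W=0,\qquad \widetilde Q=\widetilde Q_\zeta=\ee^{\zeta-l}Q,\qquad \widetilde Q_k=\ee^{\zeta-l}(Q_k-Wl'),\qquad \widetilde G_\alpha=\ee^{\zeta-l}G_{kl'},
\]
where the right sides are evaluated at $(l,k)$. Thus
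\[
 -(k+k_0)\widetilde Q_k\ge\gamma_1\ee^{\zeta-l}(Q_\zeta+W)=\gamma_1\widetilde Q_\zeta ,
\]
and \eqref{eq:G} keeps its constant because $\omega$ decreases. From $W\ge0$ we get $\widetilde Q\le Q$. Finally $\widetilde\X-\X$ and $F-\widetilde F=-\int_\zeta^l\ee^{\zeta-\zeta'}\X\dd\zeta'$ lie in $[0,2\delta f]$.

\emph{The operator $\mathsf A$.} The preceding $\mathsf Z$ step gives $0<Q^n\le2p\,\ee^{\zeta-l(k)}$, and $l(k)\to\infty$ as $k\to\infty$. So $Q^n$ is not constant in $\zeta$, and after the $\mathsf H$ step $Q_\zeta>0$ and $Q_k<0$ everywhere. Moreover $Q<p$ as $\zeta\to-\infty$ and as $k\to\infty$. Hence $\{Q>p\}=\{k<\varkappa(\zeta)\}$ for a finite function $\varkappa$. Where $\varkappa$ is positive it is $C^1$, with $\varkappa'=-Q_\zeta/Q_k\le(\varkappa+k_0)/\gamma_1$. Nothing changes where $Q\le p$. In particular $\widetilde\X(-\infty,k)=-\delta f(k)<0$, as the induction requires. For $k<\varkappa(\zeta)$,
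\[
 \widetilde Q=\widetilde W=p,\qquad \widetilde\X=\X+p(\varkappa-k),\qquad \widetilde\X_\zeta=\X_\zeta+Q_\zeta\varkappa',\qquad \widetilde G_\alpha=G_\alpha+Q_k(\varkappa-\alpha\varkappa')^2,
\]
where the right sides are evaluated at $(\zeta,\varkappa)$. So \eqref{eq:G} again keeps its constant, and
\[
 \gamma_1\widetilde\X_\zeta\le\X+(\varkappa+k_0)(W+Q_\zeta)=\widetilde\X+(k+k_0)p .
\]
Between $k$ and $\varkappa$ we have $0\le Q-p\le C\delta$. By \eqref{eq:cone}, $\int_k^\varkappa Q_\zeta\dd k'\le\gamma_1^{-1}(\varkappa+k_0)(Q(\zeta,k)-p)$. Therefore
\[
 \widetilde F-F=\int_k^\varkappa(Q-p)\dd k'\qquad\text{and}\qquad\widetilde\X-\X=\int_k^\varkappa(p-Q+Q_\zeta)\dd k'
\]
are bounded by $C\delta(1+\varkappa)$.

\emph{Uniform constants.} We have $\X\ge0$ after $\mathsf Z$, and each $\mathsf H$ step lowers the bound by $\delta f$. The step $\mathsf A$ preserves $\X\ge-\delta f$ because $\delta f'\le p$. Likewise $Q\le p$ after $\mathsf A$, and two $\mathsf H$ steps occur before the next $\mathsf A$. This completes \eqref{eq:signs}. The recursion for $C_n$ gives \eqref{eq:G}.

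For small $\delta$, \eqref{eq:signs} implies $1+k\le C\Sigma$. In the $\mathsf A$ step, $\widetilde\Sigma(\zeta,k)=\Sigma(\zeta,\varkappa)$, so $1+\varkappa\le C\widetilde\Sigma$. Both $\mathsf Z$ and $\mathsf A$ thus change $F$ and $\X$ by at most $C\delta\widetilde\Sigma$, with $C$ independent of $n$. It follows that
\[
 \Sigma^{n+1}=(1+O(\delta))(S_\delta\Sigma^n+\delta\cc),\qquad F^{n+1}=S_\delta F^n+\delta\Phi+O(\delta\Sigma^{n+1}),
\]
and iteration gives \eqref{eq:growth}.
\end{proof}

\subsection{The limit and the separation of the two constraints}

\begin{proposition}\label{prop:limit}
There is a function $F$ on $[0,\bar T]\times\R\times(0,\infty)$ with $F(0,\cdot)=F^0$ such that $F$, $\X$ and $Q$ are continuous and \eqref{eq:signs}--\eqref{eq:growth} hold weakly with $\delta=0$. Put $\Zr=\{\X=0\}$, $\Ar=\{Q=p\}$ and $\Nr=\{\tau>0\}\setminus(\Zr\cup\Ar)$. For every $k$ and for $\tau>0$:
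\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=2pt]
\item $\X$ is strong, and $\min\{\X,\PP\X-\cc+f\}=0$ outside $\Ar$.
\item $\PP Q\le f'$ in distributions. Outside $\Zr$, $Q$ is strong and $\min\{p-Q,f'-\PP Q\}=0$.
\item $\PP F=\Phi$ in $\Nr$.
\item For each $\tau$ and almost every $\zeta$,
\begin{equation}\label{eq:tolerance}
 (\X+kW)^2\le C(\Sigma+\omega)\,\X_\zeta .
\end{equation}
\end{enumerate}
The closed sets $\Zr$ and $\Ar$ are disjoint.
\end{proposition}

\begin{proof}
Let $F_\delta(\tau)=S_{\tau-n\delta}F^n$ for $n\delta\le\tau<(n+1)\delta$. By Lemma~\ref{lem:scheme}, its derivatives in $(\zeta,k)$ up to order two are bounded by $C\ee^{C|\zeta|}$, locally uniformly in $k$. The jumps of $F_\delta$ in time are bounded by $\delta$ times a function of the same form. Hence $|F_\delta(\tau')-F_\delta(\tau)|\le C(|\tau'-\tau|+\delta)^{1/2}$ on compact sets. Interpolation gives a modulus of the same kind for $\X_\delta$ and $Q_\delta$. Along a subsequence the three functions converge locally uniformly to continuous limits. The linear inequalities \eqref{eq:signs}--\eqref{eq:growth} pass to the limit.

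The distribution $\PP F_\delta$ is the sum of the jumps $\delta\Phi+(F^{n+1}-\mathsf HF^n)$, placed on the lines $\tau=(n+1)\delta$. The same holds for $\X_\delta$ and $Q_\delta$, with $\cc-f$ and $f'$ in place of $\Phi$. So $\PP\X$ is locally bounded and $\X$ is strong. The functions $\mathsf HF^n$ and their gradients have the same limits as $F^n$ and its gradient. Thus for small $\delta$ the step $\mathsf A$ does nothing on a given compact set outside $\Ar$, and $\mathsf Z$ does nothing on a given compact set outside $\Zr$. Now $\mathsf Z$ raises $\X$, both steps lower $Q$, and $\mathsf A$ lowers $Q$ by at most $C\delta$. This proves (a)--(c).

From \eqref{eq:G} and $Q_k\le0$ we get $2\alpha(\X+kW)-\alpha^2\X_\zeta\le C(\Sigma+\omega)$ in the scheme. Since $W=Q-Q_\zeta$, this inequality passes to the limit for each fixed $(\tau,k)$. Maximizing over $\alpha$ gives (d).

Suppose that $Q(\tau,\zeta_0,k)=p$. Then $\tau>0$ and $W=p$ for $\zeta>\zeta_0$. By (d) and continuity, $\X_\zeta(\tau,\zeta_0,k)>0$. A nonnegative $C^1$ function cannot vanish where its derivative is positive, so the point is not in $\Zr$.
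\end{proof}

By monotonicity $\Zr=\{\zeta\le\ell(\tau,k)\}$ and $\Ar=\{\zeta\ge h(\tau,k)\}$, for functions $\ell$ and $h$ that are nondecreasing in $k$ and so far may be infinite. By \eqref{eq:tolerance}, $\X_\zeta>0$ outside $\Zr$. For fixed $k$ it also shows that $W\to0$ as $\Zr$ is approached, and that $Q=\ee^{\zeta-\ell}Q(\tau,\ell,k)$ on $\Zr$.

\subsection{Location of the surfaces}
In Sections 3.4--3.6, $k$ ranges over a compact interval $I\subset(0,\infty)$ and constants may depend on $I$. We often omit $k$ from the notation. Put
\[
 q(\tau)=\min\{p,f'(k)\varphi(\tau)\},\qquad U=q-Q,\qquad\lambda=f'(k)-rp .
\]
If $\tau_p\le\bar T$, then $\lambda=f'(k)\ee^{-r\tau_p}\ge1/C$. Proposition~\ref{prop:limit}(b) and the maximum principle give $0\le U\le q$. They also give
\begin{equation}\label{eq:U}
 \PP U\ge-\lambda\ind_{\{\tau>\tau_p\}}\ \text{ everywhere, with equality in }\Nr,\qquad \PP U\le0\ \text{ outside }\Zr .
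\end{equation}

We use the following barrier argument. Given $\mu,M>0$, there are $\eps,L>0$ with this property:
\begin{equation}\label{eq:barrier}
\begin{gathered}
 \text{if }0\le w\le M\text{ on }[\tau_1,\tau_0]\times[\zeta_0-L,\zeta_0+L],\quad \PP w\le-\mu\text{ where }w>0,\\
 \text{and }w(\tau_1,\cdot)\le\eps(\tau_0-\tau_1),\quad\text{then }w(\tau_0,\zeta_0)=0 .
\end{gathered}
\end{equation}
Here $w$ is continuous. To see this, compare $w$ with $\eps\bigl(\tau_0-\tau+\sqrt{1+(\zeta-\zeta_0)^2}-1\bigr)$, where $\eps=\mu/(1+a+|b|)$ and $L=1+M/\eps$.

\begin{lemma}\label{lem:location}
For $0<\tau\le\bar T$,
\begin{equation}\label{eq:lloc}
 \tau/C\le\gr(\ell(\tau))\le C\tau .
\end{equation}
The value $h(\tau)$ is finite exactly when $\tau>\tau_p$, and then
\begin{equation}\label{eq:hloc}
 h\le C+\sqrt{4a\tau_p\log\frac C{\tau-\tau_p}},\qquad \frac1{\tau-\tau_p}\le C\ee^{Ch^2}.
\end{equation}
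Moreover \eqref{eq:rate} holds, and there is $\eps_0>0$ such that
\begin{equation}\label{eq:strict}
 Q_\zeta\ge\eps_0U\quad\text{outside }\Zr .
\end{equation}
\end{lemma}

\begin{proof}
\emph{The lower surface.} For $\tau\le\tau_*$ we have $Q\le p/2$, so $\X$ solves the obstacle problem on the whole line. For $\zeta\le-C$, $\X$ is bounded and $\cc-f\le-1/C$. By \eqref{eq:barrier} with $\tau_1=0$, $\X(\tau,\zeta)=0$ whenever $\zeta+L\le-C$ and $\gr(\zeta+L)\le\eps\tau$. This is the lower bound in \eqref{eq:lloc} on $(0,\tau_*]$.

Suppose that $\ell(\tau_1)\ge-C$. Then $Q(\tau_1,\zeta)\le C\ee^\zeta$, and $\PP Q\le f'$ gives $Q\le C\ee^\zeta+p/2$ on $[\tau_1,\tau_1+\tau_*]$. So $\Ar$ misses a half strip $\zeta\le-C$, and \eqref{eq:barrier} bounds $\ell$ from below on this time interval. Finitely many steps reach $\bar T$.

The bound $\gr(\ell)\le C$ follows from \eqref{eq:growth}. For $\tau\le\tau_*$ we have $\PP\X\ge-f$, hence $\X\ge S_\tau\gr-f\tau$ and $\gr(\ell)\le C\tau$.

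\emph{The upper surface.} By \eqref{eq:lloc} and \eqref{eq:cg}, $\ell(\tau')\le\ell(\tau)+C$ for $\tau'\le\tau$. To the right of this level $U$ is a subsolution that is at most $q(\tau)$ and vanishes initially. The first passage estimate for Brownian motion gives
\begin{equation}\label{eq:gauss}
 U(\tau,\zeta)\le q(\tau)\exp\Bigl(-\frac{(\zeta-\ell(\tau)-C)_+^2}{4a\tau}\Bigr).
\end{equation}
Use this at $\tau_p$, and apply \eqref{eq:barrier} to $U$ with $\tau_1=\tau_p$. This proves the first bound in \eqref{eq:hloc}.

For the converse fix $s\in(0,\tau_*]$. Then $U(s,\zeta)\ge q(s)/2$ for $\zeta\le\ell(s)-1$. By \eqref{eq:U}, for $\tau\ge\tau_p$,
\[
 U(\tau,\zeta)\ge S_{\tau-s}U(s,\cdot)(\zeta)-\lambda(\tau-\tau_p)\ge\frac1{C_s}\exp\Bigl(-\frac{(|\zeta|+C_s)^2}{4a(\tau-s)}\Bigr)-\lambda(\tau-\tau_p).
\]
Thus $h(\tau_p)=\infty$, and $h=\infty$ for $\tau<\tau_p$ because $q<p$ there. For $\tau>\tau_p$ put $\zeta=h$, where $U=0$. The choice $s=\tau_*$ gives the second bound in \eqref{eq:hloc}. Letting $\tau\downarrow\tau_p$ and then $s\downarrow0$ gives the lower bound that matches the first one. This is \eqref{eq:rate}.

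\emph{Proof of \eqref{eq:strict}.} By \eqref{eq:gauss}, $Q(\tau,\ell+L)\ge q/2$ for a large constant $L$. Since $Q_\zeta\le Q$, we get $Q(\tau,\ell)\ge\eps_0q$ with $\eps_0=\ee^{-L}/2$. For fixed $k$ the function $\Theta=Q_\zeta-\eps_0U$ is bounded and continuous on the closure of $\Nr$, and $\PP\Theta\ge0$ in $\Nr$. It vanishes at $\tau=0$ and on $\Ar$. On $\zeta=\ell$ it equals $Q-\eps_0U\ge0$. The maximum principle gives $\Theta\ge0$.
\end{proof}

The part of the lower surface with $\tau\ge\tau_*$ lies in a compact subset of $\Zr$, and $\Ar\subset\{\tau\ge2\tau_*\}$. So the lower surface has positive distance from $\Ar$. By monotonicity in $\zeta$, the same is true of $\Zr$.

\subsection{Smoothness in time}
The next lemma is local. We need the polynomial form of its constants.

\begin{lemma}\label{lem:local}
Let $\PP'=\partial_\tau-a\partial_{zz}-b'\partial_z+r'$ with constants $b'$ and $r'\ge0$. Let $M\ge1$ and $\mathcal B=\{|\tau|,|z|<1/M\}$. Let $v$ be a strong solution of $\min\{v,\PP'v-\phi(z)\}=0$ in $\mathcal B$, where
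\[
 v\le M,\qquad v_z\ge0,\qquad\phi'\ge1/M,\qquad|\phi^{(j)}|\le M_j\quad(j\ge0).
\]
Suppose that $v(0,z)>0$ exactly for $z>0$. Let $N$ and $N_j$ denote numbers bounded by polynomials in $M$ and finitely many $M_i$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=2pt]
\item Let $\hat v$ be a strong solution with source $\hat\phi$, and let $|\hat v-v|+|\hat\phi-\phi|\le\eps\le1/(4MN)$. Then $v(\tau,z-N\eps)\le\hat v(\tau,z)\le v(\tau,z+N\eps)$ in $\frac12\mathcal B$.
\item For $|\tau|,|z|<1/N$ we have $\{v>0\}=\{z>s(\tau)\}$ and $\phi\le-1/N$. The function $s$ is smooth with $|s^{(j)}(0)|\le N_j$, and $v$ is smooth up to its graph.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $(\tau_1,z_1)\in\frac12\mathcal B$ and $\rho=1/(8M)$. On $(\tau_1-\rho,\tau_1]\times(z_1-\rho,z_1+\rho)$ let
\[
 w=\eps\bigl[(z-z_1)^2/\rho^2+(\tau_1-\tau)/\rho\bigr].
\]
Then $w\ge\eps$ on the parabolic boundary and $\PP'w\ge-C\eps M^2$. Take $N$ to be a large multiple of $M^3$. Since $\phi'\ge1/M$,
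\[
 \PP'\bigl[v(\cdot,\cdot+N\eps)+w\bigr]\ge\hat\phi,\qquad\PP'[\hat v+w]\ge\phi(\cdot-N\eps).
\]
Both functions in brackets are nonnegative. As $v_z\ge0$, they dominate $\hat v$ and $v(\cdot,\cdot-N\eps)$, respectively, on the parabolic boundary. By comparison for the obstacle problem they do so at $(\tau_1,z_1)$, where $w=0$.

(b) \emph{Lipschitz continuity.} We have $\PP'v=\phi\ind_{\{v>0\}}$, so $v_\tau$ has $L^2$ norm at most $N$ on $\frac78\mathcal B$. Let $d=v(\cdot+\eps,\cdot)-v$. Then $\PP'd\le0$ where $d>0$ and $\PP'd\ge0$ where $d<0$, so $|d|$ is a subsolution. The local maximum principle gives $|d|\le N|\eps|$ in $\frac12\mathcal B$. Apply (a) there to the time translates of $v$. Near the origin the free boundary is then a graph $z=s(\tau)$ with $|s'|\le N$, and $|v_\tau|\le Nv_z$ where $v>0$. Since $v_z$ vanishes continuously on the graph, so does $v_\tau$. The equation now shows that $av_{zz}\to-\phi(s)$ there.

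\emph{Nondegeneracy.} In the variable $y=z-s(\tau)$ the operator becomes $\PP''=\partial_\tau-a\partial_{yy}-(b'+s')\partial_y+r'$. Take $\rho=1/N$ so small that $\rho|s'|\le1$. On $(-\rho^2,0]\times(0,\rho)$ the function $w=\eta y(\rho-y)(1+\tau/\rho^2)$ vanishes on the parabolic boundary and satisfies $\PP''w\le C\eta$. With $\eta=1/(CM)$ we have $\PP''w\le\phi'=\PP''v_z$, so $w\le v_z$. Hence $-\phi(0)\ge a\eta\rho$, and $\phi\le-1/N$ in a smaller box.

\emph{Higher regularity.} The function $v_\tau$, written in the variables $(\tau,y)$, is bounded by $N$, is annihilated by $\PP''$, and vanishes at $y=0$. By the boundary $W^{1,2}_{\mathfrak q}$ estimate, $v_{\tau z}$ is H\"older continuous up to $y=0$. Thus $v_z$ is $C^1$ up to the graph, on which $v_z=0$ and $v_{zz}>0$. Therefore
\[
 s'(\tau)=\frac{a\,v_{\tau z}(\tau,s(\tau))}{\phi(s(\tau))},
\]
and $s'$ is H\"older continuous. Suppose that $s'\in C^{\nu/2}$ for a noninteger $\nu>0$. The boundary Schauder estimate puts $v_\tau$ in the parabolic class $C^{2+\nu}$, and the formula gives $s'\in C^{(1+\nu)/2}$. By induction $s$ is smooth, and then so is $v$. At each stage a parabolic rescaling by a factor $1/N$ makes the norms of the coefficients bounded by a fixed constant. All bounds are therefore polynomial.
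\end{proof}

Call a function \emph{moderate} if it is bounded by $C\ee^{C\zeta^2}$ for $\tau\le T$ and $k\in I$. We apply this to functions on $\Nr$ and to functions on either surface. In the latter case $\zeta$ stands for $\ell$ or $h$. Let $\MM_n$ be the class of functions for which all derivatives that contain at most $n$ differentiations in $k$ exist, are jointly continuous up to the boundary, and are moderate. Each $\MM_n$ is an algebra. If $\ell\in\MM_n$, the trace of a function in $\MM_n$ on the lower surface lies in $\MM_n$, and likewise for $h$.

\begin{corollary}\label{cor:time}
The functions $\ell$ and $h$ belong to $\MM_0$. Near each point they are Lipschitz in $(\tau,k)$, with a moderate constant, on a ball whose radius has a moderate reciprocal. For fixed $k$, $\X$ is smooth up to $\zeta=\ell$ and $Q$ is smooth up to $\zeta=h$, and
\begin{equation}\label{eq:curv}
 a\X_{\zeta\zeta}(\tau,\ell+)=f(k)-\cc(\ell)>0,\qquad aQ_{\zeta\zeta}(\tau,h-)=-\lambda .
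\end{equation}
The reciprocal of $f(k)-\cc(\ell)$ is moderate.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:location}, $1/\tau$ is moderate on the lower surface and $1/(\tau-\tau_p)$ is moderate on the upper one. Also $\Zr$ and $\Ar$ are a positive distance apart. Around a point $(\tau_0,\zeta_0)$ of either surface we can therefore use Lemma~\ref{lem:local} with moderate $M$ and $M_j$.

On the lower surface take $v=\X$ and $\phi=\cc-f(k)$, translated to the origin, and use \eqref{eq:cg}. On the upper surface the source is constant, so we insert a weight:
\[
 v(\tau,z)=\ee^{-\eps_0z}\bigl(p-Q(\tau_0+\tau,\zeta_0-z)\bigr),\qquad\phi(z)=-\lambda\ee^{-\eps_0z}.
\]
Here $b'=2a\eps_0-b$ and $r'=r+b\eps_0-a\eps_0^2$, which is positive after decreasing $\eps_0$. Then $\phi'\ge1/C$, and $v_z\ge0$ by \eqref{eq:strict}.

By \eqref{eq:signs} and \eqref{eq:G}, $\X_k$ and $Q_k$ are moderate. Part (a) of the lemma, applied to nearby values of $k$, gives the Lipschitz bound in $k$. The time derivatives of $\ell$ and $h$ are then continuous in $k$ by interpolation. Evaluating the equations on the surfaces gives \eqref{eq:curv}.
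\end{proof}

\subsection{Smoothness in human capital}
The function $Q$ and its derivatives in $k$ will solve linear problems of the form
\begin{equation}\label{eq:linear}
 \PP v=\psi(k)\ \text{ in }\Nr,\qquad v=0\ \text{ at }\tau=0,\qquad v-v_\zeta=\chi\ \text{ on }\zeta=\ell,\qquad v=\eta\ \text{ on }\zeta=h .
\end{equation}
For each $k$, a solution is required to be continuous on the closure of the section $\Nr_k$, with $v_\zeta$ continuous up to the lower boundary. We already know that $Q$ solves \eqref{eq:linear} with data $(\psi,\chi,\eta)=(f',0,p)$.

\begin{lemma}\label{lem:max}
Let $\Omega=\Nr_k\cap\Nr_{k'}$ with $|k-k'|$ small. Let $v$ be moderate on $\Omega$, with the continuity just described and $v=0$ at $\tau=0$. Suppose that $|\PP v|\le\eps$, that $|v-v_\zeta|\le\eps\ee^{A\zeta^2}$ on the lower boundary, and that $|v|\le\eps\ee^{A\zeta^2}$ on the upper one. Then $|v|\le C\eps\ee^{C\zeta^2}$, where $C$ depends on $A$ but not on $v$, $k$ or $k'$.
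\end{lemma}

\begin{proof}
Let $\Psi(s,z)=\exp\{(1+\nu s)(1+2Az_+^2)\}$ for $0\le s\le1/\nu$. If $\nu>1/\tau_*$ is large in terms of $A$, then $\Psi_s-a\Psi_{zz}-|b|\Psi_z\ge\Psi$. Let $\bar\ell$ be an upper bound for $\ell$. Both $\Psi(s,-\zeta)$ and $\Psi(s,\zeta-\bar\ell)$ are supersolutions $w$ with $w-w_\zeta\ge w$ on the lower boundary.

Comparison holds for moderate functions on $\Omega$, with either a Robin or a Dirichlet condition on the lower boundary. Indeed, a small multiple of the sum of these two supersolutions, formed with a large $A$, reduces the question to a bounded set. This can be done on successive time intervals of length $1/\nu$.

Let $\tau_p=\tau_p(k\wedge k')$. We compare $\pm v$ with four functions in turn, stopping at $T$. On $[0,1/\nu]$ there is no upper boundary, and we use $C\eps\Psi(\tau,-\zeta)$. From time $1/\nu$ on, $\Omega$ is bounded below by \eqref{eq:lloc}, so a constant $C\eps$ works until $\tau_p$. On $[\tau_p,\tau_p+1/\nu]$ we use $C\eps\Psi(\tau-\tau_p,\zeta-\bar\ell)$. After that $\Omega$ is bounded by \eqref{eq:hloc}, and a constant works again.
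\end{proof}

\begin{lemma}\label{lem:linear}
Let $\psi$ be smooth.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=2pt]
\item If $\chi,\eta\in\MM_0$, then \eqref{eq:linear} has a unique moderate solution $v$, and $v\in\MM_0$.
\item If $n\ge1$ and $\chi,\eta,\ell,h\in\MM_n$, then $v\in\MM_n$, and $v_k$ solves \eqref{eq:linear} with data
\begin{equation}\label{eq:diffdata}
 \bigl(\psi',\ \chi_k-\ell_k(v-v_\zeta)_\zeta,\ \eta_k-h_kv_\zeta\bigr).
\end{equation}
If $n=1$ and $v_\zeta=0$ on the upper surface, the hypothesis on $h$ can be omitted, and the last datum is $\eta_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Uniqueness follows from Lemma~\ref{lem:max}. For existence, solve on the bounded domains $\Nr_k\cap\{\tau>1/j,\ \zeta<j\}$. Prescribe zero on the new parts of the boundary and cut off $\chi$ and $\eta$ near them. The four comparison functions give a moderate bound that is uniform in $j$ and $k$. Local estimates then give a solution in the limit.

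To bound a given derivative at $(\tau,\zeta)$, use the Schauder estimate in a backward cylinder whose radius has a moderate reciprocal. By Lemma~\ref{lem:location} and the separation of the surfaces, the radius can be chosen so that the cylinder meets at most one of the three parts of the boundary. By Corollary~\ref{cor:time} it can also be chosen so that, after flattening and rescaling, the required norms of the coefficients are bounded. The derivative is therefore moderate.

If $k_j\to k$, the boundaries and the data converge locally with all time derivatives. Every subsequential limit of the solutions is the moderate solution at $k$. This gives joint continuity.

(b) Let $n=1$. The data \eqref{eq:diffdata} lie in $\MM_0$. Let $w$ be the corresponding solution. On $\Omega=\Nr_k\cap\Nr_{k'}$ consider $d=(v(k')-v(k))/(k'-k)$, say for $k'>k$. On the lower and upper boundaries of $\Omega$, respectively,
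\begin{align*}
 (k'-k)(d-d_\zeta)&=\chi(k')-\chi(k)-\int_{\ell(k)}^{\ell(k')}(v-v_\zeta)_\zeta(\tau,z,k)\dd z,\\
 (k'-k)\,d&=\eta(k')-\eta(k)-\int_{h(k)}^{h(k')}v_\zeta(\tau,z,k')\dd z .
\end{align*}
We use these formulas at boundary points where $|k'-k|\le\ee^{-C\zeta^2}/C$. There Corollary~\ref{cor:time} applies, so $h(k')$ is finite and the boundary data of $d$ are moderate, uniformly in $k'$. At the other boundary points $1/|k'-k|$ is moderate, and the same conclusion follows from $v\in\MM_0$.

The formulas also show that the boundary data of $d-w(k)$ tend to zero as $k'\to k$, uniformly for bounded $\zeta$. If $v_\zeta=0$ on the upper surface, this requires only the Lipschitz bound on $h$. Hence these data are $o(1)\ee^{A\zeta^2}$ for a sufficiently large $A$. Since also $\PP(d-w)\to0$, Lemma~\ref{lem:max} gives $d\to w$. The case $k'<k$ is symmetric. So $v_k=w\in\MM_0$ and $v\in\MM_1$.

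For $n>1$ we have $v\in\MM_{n-1}$ by induction. The data \eqref{eq:diffdata} then lie in $\MM_{n-1}$, and a second use of the induction hypothesis gives $v_k\in\MM_{n-1}$.
\end{proof}

\begin{proposition}\label{prop:smooth}
The functions $Q$, $\ell$ and $h$ belong to $\MM_n$ for every $n$. The relations \eqref{eq:flow} hold, and $\ell_k,h_k\ge\gamma_1/(k+k_0)$. For $\tau>0$, $F$ is smooth in all three variables up to the boundary of $\Nr$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:linear}(a), $Q$ and $W$ belong to $\MM_0$. Near a point of the lower surface, write $\X(k)=\X(k_1)-\int_{k_1}^kW\dd k'$ with a fixed, slightly smaller $k_1$. Since $\ell$ is nondecreasing in $k$, this shows that $\X_\zeta$ is $C^1$ in all variables up to the surface. It vanishes on this Lipschitz graph, and $\X_{\zeta\zeta}>0$ there. Hence $\ell$ is $C^1$, and by \eqref{eq:curv}
\begin{equation}\label{eq:lk}
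 \ell_k=\frac{a\,W_\zeta(\tau,\ell,k)}{f(k)-\cc(\ell)} .
\end{equation}
So $\ell\in\MM_1$. As $Q_\zeta=0$ on the upper surface, the last part of Lemma~\ref{lem:linear} gives $Q\in\MM_1$. It also shows that
\begin{equation}\label{eq:Qk}
 Q_k\text{ solves \eqref{eq:linear} with data }(f'',\,-\ell_kW_\zeta,\,0).
\end{equation}
Now $Q_\zeta$ is $C^1$ up to the upper surface, and the same reasoning yields
\begin{equation}\label{eq:hk}
 h_k=\frac{a\,Q_{\zeta k}(\tau,h,k)}{\lambda}.
\end{equation}
So $h\in\MM_1$.

Suppose that $Q,\ell,h\in\MM_n$ for some $n\ge1$. Then $\ell_k\in\MM_n$ by \eqref{eq:lk}, \eqref{eq:cg} and Corollary~\ref{cor:time}. The data in \eqref{eq:Qk} therefore lie in $\MM_n$, and Lemma~\ref{lem:linear} gives $Q_k\in\MM_n$. Finally $h_k\in\MM_n$ by \eqref{eq:hk}. Thus $Q,\ell,h\in\MM_{n+1}$, which completes the induction.

Divide the first inequality in \eqref{eq:cone} by $\zeta-\ell$ and the second by $h-\zeta$, and approach the respective surface. This gives $\ell_k,h_k\ge\gamma_1/(k+k_0)$. Every point of either surface is thus joined to the interior of $\Nr$ by a short segment in the $k$ direction. At a fixed level $k$, $F$ is smooth in the interior by Proposition~\ref{prop:limit}(c). Integrating $F_k=Q$ from such a level shows that $F$ is jointly smooth up to the boundary.

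The equalities in \eqref{eq:flow} follow from $W=Q-Q_\zeta$, \eqref{eq:curv} and \eqref{eq:lk}. The function $W_\zeta$ is moderate, solves $\PP W_\zeta=0$, vanishes at $\tau=0$ and is positive on both surfaces. Comparison and the strong maximum principle give $W_\zeta>0$.
\end{proof}

\subsection{Reconstruction of the value function}
The function $\kappa(\tau,\zeta)=\sup\{k:Q=p\}$ is locally bounded. Indeed $\Sigma$ does not depend on $k$ in $\Ar$, and \eqref{eq:growth} applies. It is upper semicontinuous because $\Ar$ is closed. Where it is positive it solves $h(\tau,\kappa)=\zeta$, so it is smooth and strictly increasing in $\zeta$ there. In particular $\kappa$ is continuous. On $\Ar$,
\begin{equation}\label{eq:onA}
 F(\tau,\zeta,k)=F(\tau,\zeta,\kappa)-p(\kappa-k),\qquad \X(\tau,\zeta,k)=\X(\tau,\zeta,\kappa)+p(\kappa-k).
\end{equation}
For $x\ge0$ there is a unique $\zeta\ge\ell(\tau,k)$ with $\X(\tau,\zeta,k)=x$. Define
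\[
 \widehat V(t,x,k)=\ee^{-\zeta}\bigl(F(\tau,\zeta,k)+x\bigr),\qquad \bar x=\X(\tau,h,k).
\]

\begin{proposition}\label{prop:recon}
Theorem~\ref{thm:main} holds with $\widehat V$ in place of $V$, and $F$ is the dual function of $\widehat V$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:smooth} and \eqref{eq:onA}, $F$ is smooth from each side of the upper surface. On that surface $Q=p$ and $Q_k=0$. The smooth extensions from the two sides thus differ by $O(|k-\kappa|^3)$, so $F$ is $C^2$ outside $\Zr$. Since $\X_\zeta>0$ there, $\zeta$ is a $C^1$ function of $(\tau,x,k)$ for $x>0$. This $\zeta$ minimizes $\ee^{-\zeta}(F+x)$ over $\R$. That gives the duality relation and
\[
 (\widehat V_t,\widehat V_x,\widehat V_k)=\ee^{-\zeta}(-F_\tau,1,Q),\qquad \widehat V_{xx}=-\ee^{-\zeta}/\X_\zeta .
\]
Hence $\widehat V$ is $C^2$ for $x>0$. The two terms in \eqref{eq:HJB} equal $\ee^{-\zeta}(\Phi-\PP F)$ and $\ee^{-\zeta}(Q-p)$. The first vanishes on the closure of $\Nr$. On $\Ar$ we have $\Phi-\PP F=-\int_k^\kappa(f'-rp)\dd k'\le0$, because $f'(\kappa)>rp$. This proves (i). Parts (ii) and (iv) follow from Lemma~\ref{lem:location}, Proposition~\ref{prop:smooth}, \eqref{eq:growth} and $\Zr\cap\Ar=\emptyset$.

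Near the lower surface, \eqref{eq:curv} gives
\begin{equation}\label{eq:edge}
 \X=(\zeta-\ell)^2E,\qquad E\text{ smooth},\qquad E|_{\zeta=\ell}=\frac{f(k)-\cc(\ell)}{2a}>0 .
\end{equation}
So $\sqrt\X$ is smooth with a positive derivative in $\zeta$, and $\zeta$ is a smooth function of $(\tau,\sqrt x,k)$. Together with Proposition~\ref{prop:smooth} this proves (iii).
\end{proof}

\section{Optimal strategy and verification}\label{sec:verification}

\subsection{The candidate strategy}
Fix $(t,x,k)$ and let $\zeta_t\ge\ell$ solve $\X(\tau,\zeta_t,k)=x$. We write $Q_s=Q(T-s,\zeta_s,K^*_s)$, and similarly for other functions. The constants in this section are the global ones of Lemma~\ref{lem:scheme}.

\begin{lemma}\label{lem:candidate}
The system \eqref{eq:reflection} has a unique solution on $[t,T]$. The strategy given by $K^*$ and \eqref{eq:controls} is admissible, with wealth $X^*_s=\X_s$ and $X^*_T=\gr(\zeta_T)$. The suprema of $X^*$, $K^*$ and $\ee^{|\zeta|}$ have moments of all orders.
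\end{lemma}

\begin{proof}
By \eqref{eq:onA}, the initial purchase leaves the wealth $\X(\tau,\zeta_t,K^*_t)$. We then alternate between two phases. Until the upper surface is reached, $K^*$ is constant and $\Gamma$ is given by the one-sided Skorokhod map. From then until the lower surface is reached, $\Gamma$ is constant and $K^*$ is the running maximum in \eqref{eq:reflection}. Each phase is uniquely determined.

Along these phases the state stays in the closure of $\Nr$. We have $\X_\zeta=0$ on the lower surface and $\X_k=-p$ on the upper one. It\^o's formula gives
\[
 \mathrm d\X_s=\bigl(r\X_s+\theta^2\X_\zeta-c^*_s+f(K^*_s)\bigr)\dd s+\theta\X_\zeta\dd B_s-p\dd K^*_s ,
\]
which is \eqref{eq:wealth}. The last term drops out of $\Sigma_s=\X_s+pK^*_s+1$. By \eqref{eq:cone}, $0\le\X_\zeta\le C\Sigma$, and also $f(K^*)\le C\Sigma$. So $\log\Sigma$ is at most a constant plus a martingale with bounded volatility, and $\sup\Sigma$ has all moments. The inequality $\gr(\zeta_s)\le C\Sigma_s$ bounds $\zeta$ from above, and $\Gamma\ge0$ bounds it from below. This gives the moment bounds on the union of the phases.

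In particular the monotone processes $\Gamma$ and $K^*$ are bounded on almost every path. If there were infinitely many phases, the state would converge to a point of $\Zr\cap\Ar$, which is empty. So the solution exists up to $T$, and $X^*_T=\gr(\zeta_T)$ by continuity.
\end{proof}

\subsection{Verification}
We adapt the budget process of \citet{HJ}. Concavity of $f$ contributes one further nonpositive term.

\begin{theorem}\label{thm:verification}
The candidate is the unique optimal strategy, and $V=\widehat V$.
\end{theorem}

\begin{proof}
Let $D_s=\ee^{-\beta(s-t)-\zeta_s}$, so that $\mathrm dD=-D(r\dd s+\theta\dd B+\mathrm d\Gamma)$. We write $\simeq$ for equality up to a continuous local martingale. For $w$ smooth on the closure of $\Nr$, and for any admissible strategy $(c,\pi,K)$ with wealth $X$,
\begin{align}
 \mathrm d(Dw)&\simeq D\bigl[-\PP w\dd s+(w_\zeta-w)\dd\Gamma+w_k\dd K^*\bigr],\label{eq:ito1}\\
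 \mathrm d(DX)&\simeq D\bigl[(f(K)-c)\dd s-p\dd K-X\dd\Gamma\bigr].\label{eq:ito2}
\end{align}

\emph{The value of the candidate.} Add \eqref{eq:ito1} for $w=F$ to \eqref{eq:ito2} for $X^*$. This gives $\mathrm d(D(F+X^*))\simeq-\ee^{-\beta(s-t)}u(c^*)\dd s$. By \eqref{eq:growth} and Lemma~\ref{lem:candidate} the local martingale has an integrable supremum. The process $D(F+X^*)$ starts at $\widehat V(t,x,k)$ by \eqref{eq:onA}, and it ends at $\ee^{-\beta(T-t)}R(X^*_T)$. So the candidate has value $\widehat V$.

\emph{Optimality.} Since $W=0$ on the lower surface and $Q_k=0$ on the upper one, \eqref{eq:ito1} gives $\mathrm d(DQ)\simeq-Df'(K^*)\dd s$. Put
\[
 \mathcal E_s=D_s\bigl[X_s-X^*_s+Q_s(K_s-K^*_s)\bigr]+\int_t^sD_{s'}(c_{s'}-c^*_{s'})\dd s',\qquad\mathcal E_{t-}=0 .
\]
Using $X^*\dd\Gamma=0$ and $(p-Q)\dd K^*=0$, we find
\begin{equation}\label{eq:E}
 \mathrm d\mathcal E\simeq D\bigl\{[f(K)-f(K^*)-f'(K^*)(K-K^*)]\dd s-(p-Q)\dd K-X\dd\Gamma\bigr\}.
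\end{equation}
All three terms are nonpositive. Also $\mathcal E$ is bounded below by the integrable variable $-\sup D\Sigma-\int_t^T Dc^*\dd s$. Hence $\mathcal E$ is a supermartingale and $\E\,\mathcal E_T\le0$. We have $Q_T=0$, $u'(c^*_s)=\ee^{-\zeta_s}$ and $R'(X^*_T)=\ee^{-\zeta_T}$. By concavity, the realized payoff of the competitor exceeds that of the candidate by at most $\mathcal E_T$. This proves optimality.

\emph{Uniqueness.} If the competitor is optimal, strict concavity gives $c=c^*$ and $X_T=X^*_T$. Then $\mathcal E_T=0$, so $\mathcal E\equiv0$ and every term in \eqref{eq:E} vanishes. Thus $K$ grows only when $Q_s=p$, and $X-X^*=-Q(K-K^*)$. Moreover $X=X^*=0$ almost everywhere for $\mathrm d\Gamma$. As $Q>0$ for $\tau>0$, we get $K=K^*$ almost everywhere for $\mathrm d\Gamma$.

Fix a rational $s\in(t,T)$. On $\{Q_s<p\}$ there is positive conditional probability that $\Gamma$ grows before the upper surface is next reached. Neither $K$ nor $K^*$ moves in the meantime, so $K_s=K^*_s$ almost surely on $\{Q_s<p\}$. The times with $Q_s<p$ form an open dense set, since $\zeta$ has infinite variation on every interval and $h(T-s,K^*_s)$ does not. By right continuity, and because neither process jumps at $T$, we get $K=K^*$. Then $X=X^*$ and $\pi=\pi^*$.
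\end{proof}

\subsection{Proofs of the main results}
Theorem~\ref{thm:main} follows from Proposition~\ref{prop:recon} and Theorem~\ref{thm:verification}. Theorem~\ref{thm:flow} is then contained in Proposition~\ref{prop:smooth}. Theorem~\ref{thm:optimal} combines Lemma~\ref{lem:candidate} and Theorem~\ref{thm:verification}.

\begin{proof}[Proof of Proposition~\ref{prop:properties}]
(a) Differentiating $\X(\tau,\zeta,k)=x$ gives $\zeta_k/\zeta_x=W$, and $W_\zeta>0$. If $h<\infty$, then $W=p$ at $h$. If $h=\infty$, then $Q\to q$ as $\zeta\to\infty$ by \eqref{eq:gauss}. The limit of $Q_\zeta=Q-W$ exists and must be zero, so $W\to q$.

(b) The expansion follows from \eqref{eq:edge} and $2a=\theta^2$. If $f(k)=k$, then $k_0=0$ and the upper bound is \eqref{eq:cone}. In this case $m=f''=0$. The proof of \eqref{eq:cone} then remains valid with $\gamma_2$ in place of $\gamma_1$ and both inequalities reversed, which gives the lower bound.

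(c) Initially $\zeta^1_t<\zeta^2_t$. Let $\varrho$ be the first time at which $\zeta^1=\zeta^2$, with $\varrho=\infty$ if there is none. For $s<\varrho$, the formula for $K^*$ gives $K^1_s\le K^2_s$. The inequality is strict if $K^2_s>k$, because $\kappa$ is strictly increasing where it is positive.

Suppose that $\varrho\le T$. The gap $\zeta^2-\zeta^1$ can shrink only through $\Gamma^1$. Hence $\varrho<T$ and
\[
 \ell(T-\varrho,K^1_\varrho)=\zeta^1_\varrho=\zeta^2_\varrho\ge\ell(T-\varrho,K^2_\varrho).
\]
Since $\ell_k>0$, we get $K^1_\varrho=K^2_\varrho$, and both investors have zero wealth. Neither buys near time $\varrho$, so the strict inequality above forces $K^2_\varrho=k$. After $\varrho$ the paths agree by uniqueness. Conversely, if the second investor has zero wealth at time $s$ and $K^2_s=k$, then $\zeta^2_s=\ell(T-s,k)\le\zeta^1_s$, so $\varrho\le s$. In the remaining case $\varrho=\infty$, which gives the strict inequalities.
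\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Under Assumption~\ref{ass}, the threshold rule, the smoothness of the free boundaries and the square root behavior at zero wealth do not depend on scaling. They follow from inequalities that diffusion, the borrowing constraint and purchases each preserve, together with the law of motion \eqref{eq:flow}. The dates at which a given unit of human capital can be bought depend only on the interest rate, the price and the marginal earnings of that unit.

We have not extended the integral equations or the long-run results of \citet{HJ}, and our constants depend on the horizon. We also do not know whether the wealth threshold $\bar x$ is monotone in human capital, although its dual counterpart $h$ is. Depreciation would make the net return on a unit change sign over time, and the argument at the upper surface would then need to be replaced.

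\end{document}
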